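# Exact Superstate Models and the Realization Problem for HMMs and POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The realization problem, which dates from the 1950s, asks which processes are generated by a hidden Markov model (HMM) with finitely many states. Finite Hankel rank is necessary but not sufficient, and no effective criterion has been found. We approach the problem through *Superstates*, the truncated histories used to approximate POMDPs in reinforcement learning. We first show that the truncation error can be stored in a finite hidden variable, which makes the Superstate model exact. As a result, a finite-rank process, with or without actions, is realizable whenever its nonzero conditional probabilities are bounded below and the influence of the past beyond $l$ steps is $o(1/l)$. Next, we use this construction to prove that the general problem is undecidable, already for stationary processes of rank at most 11. Undecidability appears if the lower bound is dropped, and also if $o(1/l)$ is relaxed to $O(1/l)$. The same reduction shows that quantum realizability is undecidable, as is the question of whether a $\mathbb Z$-rational series is $\mathbb N$-rational.

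## 1 Introduction

HMMs and Partially Observable Markov Decision Processes (POMDPs) explain a sequence of observations through a finite hidden state. Observable operator models and predictive state representations instead work directly with the probabilities of future observations (Jaeger, 2000; Littman et al., 2001). They need only that the Hankel matrix of these probabilities has finite rank, and their parameters may be negative.

The relation between the two descriptions has been studied since Blackwell and Koopmans (1957) and Gilbert (1959). Every HMM has finite rank, but the converse fails (Fox and Rubin, 1968). Heller (1965) showed that an HMM exists exactly when a certain invariant polyhedral cone exists, which gives no way of telling whether it does. Vidyasagar (2011) surveys this *complete realization problem* and obtains sufficient conditions that include an additional technical hypothesis.

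In reinforcement learning, Anjarlekar, Etesami and Srikant (2025), building on Kara and Yüksel (2023), group the histories of a POMDP by their last $l$ steps. Under filter stability, the resulting Superstate MDP is accurate up to an error that is exponentially small in $l$. This model is finite and has nonnegative transition probabilities. It can also be defined when no hidden state is given. This suggests a question: *Can the Superstate model be corrected so that it reproduces a process exactly, and does this tell us which processes have a finite hidden state?*

There are two obstacles:

- The truncation error is in general nonzero for every $l$, so lengthening the window does not suffice.
- Realizability is semi-decidable, because one can search over the number of states. An undecidability proof must therefore produce realizations whose size has no computable bound.

Our contributions are as follows.

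- **An exact Superstate model:** We attach finitely many perturbed predictions to each Superstate and represent the truncation error as a random choice among them. For fixed forgetting and positivity constants, a system of rank $d$ is realized with $O(d^{1+2/\kappa})$ states. Here $\kappa$ is the exponent that governs the approximation error in Corollary 1 of Anjarlekar et al.

- **A characterization with a sharp rate:** We characterize, in terms of observable probabilities alone, the systems realized by entrywise positive matrices. We also treat a larger class in which zeros are allowed (Theorem 2). The forgetting rate $o(1/l)$ in this result cannot be replaced by $O(1/l)$.

- **Undecidability of the realization problem:** No algorithm decides whether a given stationary finite-rank process is an HMM (Theorem 3). The exact Superstate model supplies the realizable instances of the reduction. To our knowledge, decidability was previously open.

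- **Two further consequences:** The reduction also applies to hidden quantum Markov models, and to the problem of removing negative weights from a weighted automaton (Corollaries 1 and 2).

## 2 Related Work

**Realization of HMMs:** The cone condition is due to Dharmadhikari (1963) and Heller (1965). The closest results to Theorem 2 are those of Anderson (1999) and Vidyasagar (2011), and both use forgetting. Anderson constructs a realization assuming in advance that the process comes from an HMM with suitable positivity properties. Vidyasagar assumes finite rank, $\alpha$-mixing, a uniform forgetting property called ultra-mixing, and a technical condition. We assume no underlying HMM and no condition of the last kind. We also bound the number of states and allow actions.

**Finite-history approximations:** Kara and Yüksel (2023), Anjarlekar et al. (2025) and Jordan and Kamgarpour (2026) start from a POMDP and approximate it by a model on windows. We use the same grouping of histories to build a POMDP.

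**Weighted automata and quantum models:** Whether a $\mathbb Z$-rational series is $\mathbb N$-rational can be decided over a one-letter alphabet (Soittola, 1976). Lopez (2025), following Karhumäki (1977), treats commutative series of polynomial growth and records the general problem as open. Monràs and Winter (2016) formulate the quantum realization problem, and Fanizza et al. (2024) give finite-rank processes with no quantum realization. Testing whether a linear representation takes only nonnegative values is known to be undecidable (Paz, 1971). That is a different question, since every instance we construct is a valid process.

**Techniques that we borrow:** Fitting an invariant polytope around contracting dynamics is standard for positive linear systems (Anderson et al., 1996). Our norms are the Hölder norms of transfer operator theory (Bowen, 1975). Encoding Post's problem by digit expansions is classical, and Blondel and Canterini (2003) use its infinite version for probabilistic automata. De las Cuevas et al. (2013) use slack matrices of polygons to obstruct positive tensor factorizations.

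## 3 Problem Description and Prior Results

### 3.1 Systems and Realizations

- Let $\mathcal A$ and $\mathcal Y$ be finite sets of actions and observations. Put $\Sigma=\mathcal A\times\mathcal Y$ and $m=|\Sigma|\ge2$. The empty word is $\emptyset$.

- A *system* is a function $P:\Sigma^*\to[0,1]$ with $P(\emptyset)=1$ and $\sum_yP(h(a,y))=P(h)$ for all $h$ and $a$. The value $P(h)$ is the probability of the observations in $h$ when the actions in $h$ are taken. A *process* is a system with one action.

- A *linear representation* of a function $f$ on words is an expression $f(z_1\cdots z_t)=\nu E_{z_1}\cdots E_{z_t}\tau$, with a row vector $\nu$, square matrices $E_z$ and a column vector $\tau$. We write $E_w$ for the product along a word $w$.

- A *realization* of $P$ is a linear representation in which $\nu$ is a probability vector, $\tau=\mathbf 1$, each $E_z$ is nonnegative, and $\sum_yE_{(a,y)}$ is stochastic for each $a$. This is a POMDP, or an HMM if there is one action. Adding the last observation to the state gives the usual form with separate transition and observation kernels.

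- A realization is *eventually subrectangular* if, for some $n\ge1$, the positive entries of each $E_w$ with $|w|=n$ occupy a product set of rows and columns. Entrywise positive realizations are the basic example.

- A *quantum realization* of a process is an expression $P(z_1\cdots z_t)=\operatorname{tr}\,\mathcal E_{z_t}\circ\cdots\circ\mathcal E_{z_1}(\varrho)$. Here $\varrho$ is a finite density matrix, and the $\mathcal E_z$ are completely positive maps whose sum preserves trace.

A realization of a stationary process can be made stationary by replacing $\nu$ with the Cesàro limit of $\nu(\sum_zE_z)^t$.

### 3.2 Predictive State Representation

A history $h$ is *feasible* if $P(h)>0$. Its *predictive state* is the function $x_h(w)=P(hw)/P(h)$. Let $V$ be the linear span of the predictive states. The *rank* of $P$ is $d=\dim V$, which is the rank of the Hankel matrix $[P(hw)]_{h,w}$. For $x\in V$, define

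$$(xM_u)(w)=x(uw),\qquad K_ux=\frac{xM_u}{x(u)}\quad\text{if }x(u)\ne0 .$$

Then $K_ux_h=x_{hu}$, so $K_u$ plays the role of the Bayes update.

### 3.3 Known Conditions for Realizability

**Theorem 1** (Gilbert, 1959; Heller, 1965; Fox and Rubin, 1968). *Let $P$ be a process.*

1. *If $P$ has a realization with $N$ states, then its rank is at most $N$.*
2. *$P$ has a realization if and only if it lies in a finitely generated cone of nonnegative functions in $V$ that is invariant under every $M_z$.*
3. *Some stationary processes of finite rank have no realization.*

The first statement holds for systems as well, because the Hankel matrix factors through $\mathbb R^N$. The realization problem is to determine when the cone in the second statement exists.

## 4 Construction and Theoretical Results

All proofs are in Appendix A.

### 4.1 Defining Superstates Without a Hidden State

**Definition 1.** The *Superstate* $\mathcal G_l(h)$ consists of the last $l$ symbols of $h$, or all of $h$ if $|h|<l$. The *truncation error* is

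$$\epsilon_l=\sup\big\{|x_h(z)-x_{h'}(z)|:\ z\in\Sigma,\ h,h'\text{ feasible},\ \mathcal G_l(h)=\mathcal G_l(h')\big\}.$$

The sequence $\epsilon_l$ is nonincreasing. We use two assumptions.

**Assumption 1 (Forgetting).** $\epsilon_l=o(1/l)$.

**Assumption 2 (Gap).** There is $c>0$ such that $x_h(z)\in\{0\}\cup[c,1]$ for all feasible $h$ and all $z\in\Sigma$.

### 4.2 Intuition about the Assumptions

For a POMDP, the Uniform Filter Stability Condition of Anjarlekar et al. implies $\epsilon_l\le(1-\rho)^l$. Assumption 1 asks for much less, and it refers only to observable probabilities. Assumption 2 converts small additive errors into small relative errors. This leaves room to perturb a prediction without making any probability negative.

Together, the assumptions imply that a finite window determines which symbols can occur next: any $k$ with $\epsilon_k<c$ will do. Let $k\ge0$ be the least integer for which $\mathcal G_k(h)$ determines $\{z:x_h(z)>0\}$. We call $b=\mathcal G_k(h)$ the *type* of $h$. By induction on the length of $w$, the set $T_h=\{w:x_h(w)>0\}$ depends only on the type. If all words are feasible, then $k=0$ and there is one type.

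Let $X_b$ be the affine hull of the predictive states of type $b$, and let $W_b=X_b-X_b$. Functions in $W_b$ vanish at $\emptyset$, so $\dim W_b\le d-1$. For $u\in T_h$, define the linearized update

$$D_{h,u}v=\frac{vM_u-v(u)\,x_{hu}}{x_h(u)}.$$

Direct substitution gives, whenever the denominators are nonzero,

$$K_u(x_h+v)=x_{hu}+\frac{x_h(u)}{x_h(u)+v(u)}\,D_{h,u}v,\qquad D_{hu,u'}D_{h,u}=D_{h,uu'}.\tag{1}$$

In particular, for histories $h,h'$ of the same type $b$,

$$D_{h,u}(x_{h'}-x_h)=\frac{x_{h'}(u)}{x_h(u)}\,(x_{h'u}-x_{hu}).\tag{2}$$

If $b'$ is the type of $hu$, it follows that $D_{h,u}$ maps $W_b$ into $W_{b'}$. Likewise, $K_u$ maps $X_b$ into $X_{b'}$ wherever it is defined.

Our first lemma shows that, at finite rank, the weak rate in Assumption 1 improves automatically.

**Lemma 1.** *If $P$ has finite rank and satisfies Assumptions 1 and 2, then there are $C>0$ and $\rho\in(0,1)$ such that $\epsilon_j\le C(1-\rho)^j$ for all $j\ge0$.*

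Given such constants, put

$$\lambda=1-\rho,\qquad\theta=\frac{C}{c\rho},\qquad A=(1+\theta)e^\theta,\qquad\kappa=\frac{\log(1/\lambda)}{\log m}.$$

For $h$ of type $b$ and $v\in W_b$, define

$$\|v\|_h=\sup_{wz\in T_h}\ \lambda^{-|w|}\left|\frac{v(wz)}{x_h(wz)}-\frac{v(w)}{x_h(w)}\right|,$$

where $z$ ranges over single symbols. The next lemma recovers, in this norm, the two ingredients of the Superstate approximation. Part (b) is uniform filter stability, and part (c) says that histories with a common Superstate are close.

**Lemma 2.** *Let $h,h'$ have type $b$, and let $v\in W_b$. Then $\|\cdot\|_h$ is a norm on $W_b$, and:*

- *(a) $|v(w)|\le\rho^{-1}\|v\|_h\,x_h(w)$ for every $w$.*
- *(b) $\|D_{h,u}v\|_{hu}\le\lambda^{|u|}\|v\|_h$ for every $u\in T_h$.*
- *(c) If $l\ge k$ and $\mathcal G_l(h)=\mathcal G_l(h')$, then $\|x_{h'}-x_h\|_h\le A\lambda^l$.*
- *(d) $\|v\|_h\le A\|v\|_{h'}$.*

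### 4.3 Can the Superstate model be made exact?

The usual Superstate model replaces $x_h$ by one representative for each window. We instead surround each representative by a small cross-polytope. A point near the representative is an average of the vertices, so it can be replaced by a random vertex without changing the law of the future. That vertex is then updated exactly. After $l$ steps, filter stability has brought it close to another representative, and the replacement can be repeated.

We use Auerbach's lemma: every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

> **Algorithm 1: Exact Superstate Model**
>
> **Input:** a system $P$ of rank $d$, with constants $c,C,\rho$.
>
> 1. Set $\delta=\rho/4$ and $l=\lceil\log(8Ad/\rho)/\log(1/\lambda)\rceil$.
> 2. For each Superstate $B$ of a feasible history, choose a feasible $h_B$ with $\mathcal G_l(h_B)=B$. Let $b$ be its type. Choose an Auerbach basis $v_1,\dots,v_r$ of $(W_b,\|\cdot\|_{h_B})$, and put $U_B=\{0,\pm v_1,\dots,\pm v_r\}$.
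> 3. Create a hidden state $s=(B,v,u)$ for each $v\in U_B$ and each $u\in T_{h_B}$ with $|u|<l$. Give it the type of $h_Bu$ and the prediction
> $$\xi_s=K_u\big(x_{h_B}+\delta(1+|u|/l)\,v\big).$$
> 4. For each such $s$ and each $z$ with $uz\in T_{h_B}$, write $K_z\xi_s=\sum_{s'}\omega_{s,z}(s')\,\xi_{s'}$. The weights must sum to one and be positive exactly on the hidden states having the type of $h_Buz$.
> 5. Set $E_z(s,s')=\xi_s(z)\,\omega_{s,z}(s')$. For all other $z$, set $E_z(s,\cdot)=0$.
> 6. Write $P=\sum_s\nu(s)\,\xi_s$ for a probability vector $\nu$.
>
> **Output:** $\nu$ and $(E_z)_{z\in\Sigma}$.

The factor $1+|u|/l$ provides the slack that makes the weights positive. Let $\Pi_b\subseteq X_b$ be the convex hull of the predictions $\xi_s$ of type $b$. Interiors are taken relative to $X_b$.

**Lemma 3.** *All predictions in Algorithm 1 are well defined. Every predictive state of type $b$ lies in the interior of $\Pi_b$. In step 4, $\xi_s(z)>0$ and $K_z\xi_s$ lies in the interior of $\Pi_{b'}$, where $b'$ is the type of $h_Buz$. In particular, steps 4 and 6 can be carried out.*

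This gives our first main result.

**Theorem 2.** *For a system $P$, the following are equivalent.*

1. *$P$ has finite rank and satisfies Assumptions 1 and 2.*
2. *$P$ has an eventually subrectangular realization.*

*Moreover, $P$ has a realization in which every $E_z$ is entrywise positive if and only if statement 1 holds and all words are feasible.*

*If statement 1 holds with rank $d$ and $\epsilon_j\le C(1-\rho)^j$ for all $j$, then Algorithm 1 gives a realization with*

$$N\le4m^2\,d\,\Big(\frac{8Ad}{\rho}\Big)^{2/\kappa}$$

*states. If $P$ takes rational values, the realization can be chosen rational.*

### 4.4 Can realizability be decided?

We reduce from the *infinite Post correspondence problem*. An instance consists of pairs $(\alpha_i,\beta_i)_{i\le q}$ of nonempty words over $\{1,2\}$. A solution is an infinite sequence $i_1,i_2,\dots$ with $\alpha_{i_1}\alpha_{i_2}\cdots=\beta_{i_1}\beta_{i_2}\cdots$. The existence of a solution is undecidable (Ruohonen, 1985; see also Finkel, 2015).

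Given an instance, let $\Gamma=\{1,\dots,q\}\times\{-1,0,1\}$. For $w=(i_1,e_1)\cdots(i_t,e_t)\in\Gamma^*$, define

$$p(w)=0.\alpha_{i_t}\cdots\alpha_{i_1},\qquad p'(w)=0.\beta_{i_t}\cdots\beta_{i_1},\qquad\chi(w)=e_1+\dots+e_t,$$

where the expansions are in base 4. The most recent letters supply the leading digits. Put

$$g(w)=\big(p(w)-p'(w)\big)^2+\tfrac12\,4^{-|w|}\,\chi(w)\big(\chi(w)-1\big).$$

If there is no solution, the first term keeps $g$ away from zero on long words. Along a solution, the first term is negligible, and the second term obstructs every finite hidden state.

To state this precisely, recall that the *nonnegative rank* of a matrix $S$ is the least $N$ for which $S_{ij}=\langle a_i,b_j\rangle$ with $a_i,b_j\in\mathbb R_+^N$. The *psd rank* is defined in the same way with real positive semidefinite $N\times N$ matrices in place of vectors.

**Lemma 4.** *The function $g$ has the following properties.*

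- *(a) It has a rational linear representation of dimension 9, and $0\le g\le3/4$.*
- *(b) If $w$ and $w'$ end in the same $j$ letters, then $|g(w)-g(w')|\le4\cdot2^{-j}$.*
- *(c) If there is no solution, then there are $\sigma>0$ and $t_0$ such that $g(w)\ge\sigma$ whenever $|w|\ge t_0$.*
- *(d) If there is a solution, then for every $N$ there are finitely many nonempty words $u_i$ of a common length and $v_j$ of a common length such that $[g(u_iv_j)]$ has nonnegative rank and psd rank greater than $N$.*

We now turn $g$ into two stationary processes, each a concatenation of independent, identically distributed blocks. To generate a block, draw a nonempty word $w\in\Gamma^*$ with probability $(2|\Gamma|)^{-|w|}$. Then draw a bit $\zeta$ that equals 1 with probability $g(w)$.

- In $P_1$, the block is $w\,\#_\zeta$, where $\#_0$ and $\#_1$ are new symbols.
- In $P_2$, the block is $w\,\#^{1+L}$, where $\#$ is a new symbol and $\Pr(L\ge n\mid w,\zeta)=2^{-n}(1+n\zeta/2)$ for $n\ge0$.

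**Theorem 3.** *Rational linear representations of $P_1$ and $P_2$, of dimension at most 11, can be computed from the instance. Furthermore:*

1. *$P_1$ satisfies $\epsilon_l\le2^{1-l}$, and hence Assumption 1.*
2. *$P_2$ satisfies $x_h(z)\ge1/(4|\Gamma|)$ for all $h$ and $z$, and hence Assumption 2. It also satisfies $\epsilon_l=O(1/l)$.*
3. *If the instance has no solution, both processes have a realization.*
4. *If the instance has a solution, neither process has a realization or a quantum realization.*

Thus, under both assumptions every finite-rank system is realizable. Dropping Assumption 2, or relaxing Assumption 1 to $O(1/l)$, makes the question undecidable.

Up to the direction of time, ultra-mixing is the condition $\epsilon_l\to0$. Both processes are also $\alpha$-mixing, since they regenerate with aperiodic block lengths of finite mean. So no decidable condition can complete the mixing hypotheses of Vidyasagar (2011) to an exact criterion.

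**Corollary 1.** *Given a finite alphabet and a rational linear representation of dimension at most 11 that is promised to define a stationary process, it is undecidable whether the process has a realization. The same holds for quantum realizations. Among realizable inputs, the least number of hidden states is not bounded by any computable function of the input length.*

For a semiring $\mathbb K$, a function on words is *$\mathbb K$-rational* if it has a linear representation with all entries in $\mathbb K$.

**Corollary 2.** *It is undecidable whether a given $\mathbb Z$-rational series is $\mathbb N$-rational, even when its values are promised to be nonnegative.*

## 5 Conclusion

Storing the truncation error in a finite hidden variable turns the Superstate approximation into an exact model. This solves the realization problem for systems with a gap that forget at rate $o(1/l)$. It also supplies the realizations needed to prove that the general problem has no algorithmic solution. We have not determined the best exponent of $d$ in Theorem 2, or the smallest rank at which undecidability begins.

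## Appendix A: Omitted Proofs

We repeatedly use the fact that $\mathcal G_l(h)=\mathcal G_l(h')$ implies $\mathcal G_{l+|u|}(hu)=\mathcal G_{l+|u|}(h'u)$.

### A.1 Proof of Lemma 1

Since $V$ is finite-dimensional, $|v|=\max_{|w|\le t}|v(w)|$ is a norm on $V$ for some $t\ge1$. Let $h,h'$ have type $b$, and let $u\in T_h$ have length $n$. Writing word probabilities as products of one-step conditional probabilities gives

$$|x_{h'u}-x_{hu}|\le t\,\epsilon_n,\qquad\frac{x_{h'}(u)}{x_h(u)}\le R_n:=\prod_{j<n}\Big(1+\frac{\epsilon_j}{c}\Big).$$

By (2), $|D_{h,u}(x_{h'}-x_h)|\le tR_n\epsilon_n$. Hence $|D_{h,u}(x_{h'}-x_{h''})|\le2tR_n\epsilon_n$ for all $h',h''$ of type $b$.

Fix a basis of each $W_b$ consisting of such differences. There are finitely many types, so the operator norm of $D_{h,u}$ on $W_b$ is at most $C_1R_n\epsilon_n$, with $C_1$ independent of $h$ and $u$.

Assumption 1 gives $\sum_{j<n}\epsilon_j=o(\log n)$. Therefore $R_n=n^{o(1)}$ and $R_n\epsilon_n\to0$. Choose $n_0\ge1$ with $C_1R_{n_0}\epsilon_{n_0}\le1/2$. Split a word of length $n$ into pieces of length $n_0$ and a shorter remainder. By the composition rule in (1), the operator norm is then at most $C_22^{-n/n_0}$ for a constant $C_2$.

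Two distinct feasible histories with the same $\mathcal G_{k+n}$ can be written as $hu$ and $h'u$, where $|u|=n$ and $h,h'$ have the same type. Label them so that $x_{h'}(u)\ge x_h(u)$. Then (2) gives

$$|x_{h'u}-x_{hu}|\le|D_{h,u}(x_{h'}-x_h)|\le C_22^{-n/n_0}.$$

Thus $\epsilon_{k+n}\le C_22^{-n/n_0}$. Enlarging the constant covers the indices below $k$. ∎

### A.2 Proof of Lemma 2

Put $\phi=v/x_h$ on $T_h$. We have $\phi(\emptyset)=0$, and summing increments gives $|\phi(w)|\le\|v\|_h\sum_{j\ge0}\lambda^j=\|v\|_h/\rho$. Outside $T_h$, the function $v$ vanishes. This proves (a).

Part (b) follows from the identity

$$\frac{(D_{h,u}v)(w)}{x_{hu}(w)}=\phi(uw)-\phi(u).$$

For (c), put $\psi=x_{h'}/x_h$ on $T_h$. Then $\psi\le\prod_{j\ge0}(1+C\lambda^j/c)\le e^\theta$, and

$$|\psi(wz)-\psi(w)|=\psi(w)\left|\frac{x_{h'w}(z)}{x_{hw}(z)}-1\right|\le e^\theta\,\theta\rho\,\lambda^{l+|w|}.\tag{3}$$

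This proves (c). The case $l=k$ shows that $\|\cdot\|_h$ is finite on $W_b$, and (a) shows that it vanishes only at zero. Hence it is a norm.

For (d), write $\phi=\phi'\psi$ with $\phi'=v/x_{h'}$. Using (a) for $h'$, and (3) with $l=k$,

$$|\phi(wz)-\phi(w)|\le\psi(wz)\,|\phi'(wz)-\phi'(w)|+|\phi'(w)|\,|\psi(wz)-\psi(w)|\le(1+\theta)e^\theta\lambda^{|w|}\|v\|_{h'}.\qquad∎$$

### A.3 Proof of Lemma 3

The choice of $l$ gives $l\ge1$ and

$$2A\lambda^l\le\delta/d.\tag{4}$$

Since $A\ge C/(c\rho)$, it also gives $\epsilon_l\le C\lambda^l<c$. Hence $l\ge k$, and a Superstate determines a type.

For $v\in U_B$ and $0\le t\le2\delta$, Lemma 2(a) gives

$$\tfrac12x_{h_B}\le x_{h_B}+tv\le\tfrac32x_{h_B}\quad\text{pointwise}.\tag{5}$$

So every $\xi_s$ is well defined, and $\xi_s(z)>0$ exactly when $uz\in T_{h_B}$. By (1), $\xi_s$ lies in the affine space of its type.

**Claim.** If $h$ is feasible of type $b$, and $v'\in W_b$ satisfies $\|v'\|_h\le\lambda^l$, then $x_h+v'$ is interior to $\Pi_b$.

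To prove this, let $B'=\mathcal G_l(h)$. By Lemma 2(c), Lemma 2(d) and (4),

$$\|x_h+v'-x_{h_{B'}}\|_{h_{B'}}\le2A\lambda^l\le\delta/d .$$

This difference has at most $d-1$ Auerbach coordinates, each of absolute value at most $\delta/d$. Their absolute values therefore sum to less than $\delta$. Hence $x_h+v'$ is interior to the convex hull of $x_{h_{B'}}+\delta U_{B'}$. These points are the predictions of the states $(B',v,\emptyset)$, so their hull lies in $\Pi_b$. This proves the claim, including the case in which $X_b$ is a single point.

Taking $v'=0$ proves the statement about predictive states. Now fix $s=(B,v,u)$ and $z$ as in step 4. Put $h=h_B$ and $t=\delta(1+|u|/l)$, so that $K_z\xi_s=K_{uz}(x_h+tv)$.

*Case 1: $|uz|=l$.* By (1), (5) and Lemma 2(b), we have $K_z\xi_s=x_{huz}+v'$ with

$$\|v'\|_{huz}\le2t\lambda^l\le4\delta\lambda^l\le\lambda^l.$$

The claim applies.

*Case 2: $|uz|<l$.* Put $t'=\delta(1+|uz|/l)>t$. Then

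$$x_h+tv=(1-t/t')\,x_h+(t/t')\,(x_h+t'v).$$

Apply $M_{uz}$ and normalize. This expresses $K_z\xi_s$ as a convex combination of $x_{huz}$ and $\xi_{(B,v,uz)}$, with positive weight on $x_{huz}$. The first point is interior to $\Pi_{b'}$ and the second belongs to $\Pi_{b'}$. Thus $K_z\xi_s$ is interior.

Finally, an interior point of the convex hull of a finite family is a convex combination of that family with all weights positive. This gives step 4, and applying it to $x_\emptyset=P$ gives step 6. ∎

### A.4 Proof of Theorem 2

**Statement 1 implies statement 2.** By Lemma 1, we can run Algorithm 1. Its output satisfies

$$\xi_sM_z=\sum_{s'}E_z(s,s')\,\xi_{s'}$$

for every $s$ and $z$. When $\xi_s(z)=0$, both sides vanish by (5). Since $\xi_s(\emptyset)=1$, induction gives $\xi_s(w)=(E_w\mathbf 1)(s)$. Hence $P(w)=\nu E_w\mathbf 1$.

Each $\xi_s$ is an affine combination of predictive states, so $\sum_y\xi_s((a,y))=1$. Thus $\sum_yE_{(a,y)}$ is stochastic, and we have a realization.

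Let $s$ have type $b$, and let $w$ be nonempty. By the positivity of the weights, $E_w(s,s')>0$ exactly when $w$ can follow a history of type $b$ and $s'$ has type $\mathcal G_k(bw)$. If $|w|\ge k$, the second condition does not involve $s$. So the realization is eventually subrectangular. If all words are feasible, there is one type and every $E_z$ is entrywise positive.

**Number of states.** There are at most $2m^l$ Superstates, at most $2d$ choices of $v$, and at most $m^l$ choices of $u$. The bound follows from $m^l\le m(8Ad/\rho)^{1/\kappa}$.

**Rationality.** The argument above needs only the following facts: each $\xi_s$ lies in the space $X_b$ of its type, $\xi_s(z)>0$ for the allowed symbols, and the finitely many points $K_z\xi_s$ and $P$ are interior to their polytopes. Indeed, membership in $X_b$ already forces $\xi_sM_z=0$ for the other symbols. These conditions survive small perturbations of the $\xi_s$ within their affine spaces.

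If $P$ is rational-valued, then rational-valued functions are dense in each $X_b$, so the $\xi_s$ can be taken rational-valued. The weights solve rational linear systems that have positive solutions. Such systems have positive rational solutions.

**Statement 2 implies statement 1.** A realization with $N$ states has rank at most $N$. Let $n$ be as in the definition of eventual subrectangularity. Let $\beta\in(0,1]$ be the least positive entry among the matrices $E_w$ with $|w|=n$, and let $\pi_h$ be the normalization of $\nu E_h$.

Suppose a feasible $h$ ends in a word $w$ of length $n$. Then the support of $\pi_h$ is the column set of $E_w$, and the ratio of any two positive entries is at most $1/\beta$. In particular, these entries are at least $\beta/N$. Since $x_h(z)=\pi_hE_z\mathbf 1$, and only finitely many histories are shorter than $n$, Assumption 2 follows.

For vectors with a common support, Hilbert's projective distance is $\log\max_{i,j}(\pi_i\pi'_j/\pi_j\pi'_i)$, with the maximum taken over that support. It dominates total variation distance on probability vectors, and it does not increase when coordinates are deleted. A matrix with entries in $[\beta,1]$ contracts it by a factor of at most $(1-\beta)/(1+\beta)$ (Birkhoff, 1957).

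Take two feasible histories with the same last $jn$ symbols. After the first common piece of length $n$, their posteriors have equal supports and distance at most $2\log(1/\beta)$. Each further piece deletes some coordinates and applies such a matrix. Therefore

$$\epsilon_{jn}\le2\log(1/\beta)\Big(\frac{1-\beta}{1+\beta}\Big)^{j-1},$$

which gives Assumption 1. Finally, an entrywise positive realization is eventually subrectangular and makes every word feasible. ∎

### A.5 Proof of Lemma 4

**(a)** Appending the letter $(i,e)$ replaces $p$ by $0.\alpha_i+4^{-|\alpha_i|}p$, replaces $p'$ by $0.\beta_i+4^{-|\beta_i|}p'$, and replaces $\chi$ by $\chi+e$. With $t=|w|$, put

$$\varphi(w)=\big(1,\ p,\ p',\ p^2,\ pp',\ p'^2,\ 4^{-t},\ 4^{-t}\chi,\ 4^{-t}\chi^2\big).$$

For each letter $\gamma$, we have $\varphi(w\gamma)=\varphi(w)G_\gamma$, where $G_\gamma$ is rational and upper triangular with diagonal entries in $(0,1]$. Also $g(w)=\varphi(w)\tau$, where $2\tau$ is an integer vector.

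Since $p,p'\in[0,2/3]$, the first term of $g$ lies in $[0,4/9]$. Since $\chi$ is an integer with $|\chi|\le t$, the second term lies between $0$ and $\frac12t(t+1)4^{-t}\le\min(1/4,\,2^{-t})$. This proves (a).

**(b)** The first $j$ digits of $p(w)$ and $p(w')$ agree, so these numbers differ by at most $4^{-j}$. The same holds for $p'$. The first term of $g$ therefore changes by at most $\frac83\,4^{-j}$, and the second by at most $2^{-j}$.

**(c)** Distinct infinite words over $\{1,2\}$ have distinct values in base 4. If there is no solution, the continuous function

$$(i_1,i_2,\dots)\mapsto\big|0.\alpha_{i_1}\alpha_{i_2}\cdots-0.\beta_{i_1}\beta_{i_2}\cdots\big|$$

is positive on a compact space, so it has a minimum $\mu>0$. Extending the reversed index sequence of $w$ arbitrarily gives $|p(w)-p'(w)|\ge\mu-2\cdot4^{-|w|}$. Hence $g(w)\ge\mu^2/4$ for all long $w$.

**(d)** We use two published facts.

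- Among matrices of a fixed size, those of psd rank at most $N$ form a closed set (Fawzi et al., 2015).
- The number of edges of a convex polygon is bounded by a function of the psd rank of its slack matrix (Gouveia et al., 2013). The slack matrix lists the slack of each edge inequality at each vertex.

The first fact also holds for nonnegative rank, by normalizing the rows of the right factor to sum to one and using compactness.

Consider the matrix

$$S_J=\big[(i-j)(i-j-1)\big]_{0\le i\le J,\ 0\le j<J},\qquad J\ge2.$$

Row $i$ vanishes exactly at the columns $j\in\{i-1,i\}$, so the rows have $J+1$ distinct supports. In a nonnegative factorization of size $N$, each row support is a union of some of $N$ fixed sets. Hence the nonnegative rank of $S_J$ is at least $\log_2(J+1)$.

Appending the column $[i(J-i)]_i$ gives the slack matrix of the polygon with vertices $(i,i^2)$, $0\le i\le J$. Appending a nonnegative column raises psd rank by at most one. So the psd rank of $S_J$ also tends to infinity. Fix $J$ for which both ranks exceed $N$.

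Let $n_1,n_2,\dots$ be a solution and let $t\ge2J$. Consider words of length $t$ whose first components, in time order, are $n_t,\dots,n_1$. For such words, the first $t$ digits of $p$ and $p'$ agree, so $(p-p')^2\le16^{-t}$.

Let $u_i$ consist of the first $J$ letters, with second components chosen to sum to $i$. Let $v_j$ consist of the other $t-J$ letters, with second components chosen to sum to $-j$. Then

$$2\cdot4^t\,[g(u_iv_j)]\longrightarrow S_J\qquad(t\to\infty).$$

By closedness, both ranks of $[g(u_iv_j)]$ exceed $N$ for large $t$. ∎

### A.6 Proof of Theorem 3

**Linear representations.** We use the nine coordinates of $\varphi$ while the letters of a block are being emitted. On these coordinates, a letter $\gamma$ acts by $G_\gamma/(2|\Gamma|)$. Write $x_0$ for the constant coordinate of $x\in\mathbb R^9$.

For $P_1$, add one basis vector $F$. The symbol $\#_1$ sends $x$ to $\frac12(x\tau)F$, and $\#_0$ sends $x$ to $\frac12(x_0-x\tau)F$. A letter $\gamma$ sends $F$ to $\varphi(\gamma)/|\Gamma|$, and both markers send $F$ to zero.

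For $P_2$, add two basis vectors $F_0,F_1$. The symbol $\#$ acts by

$$x\mapsto\tfrac12(x_0-x\tau)F_0+\tfrac12(x\tau)F_1,\qquad F_0\mapsto\tfrac12F_0,\qquad F_1\mapsto\tfrac12F_1+\tfrac14F_0.\tag{6}$$

A letter $\gamma$ sends $F_0$ to $\varphi(\gamma)/(2|\Gamma|)$ and $F_1$ to $\varphi(\gamma)/(4|\Gamma|)$. Starting from $F_\zeta$, the mass left after $n$ further symbols $\#$ is $2^{-n}(1+n\zeta/2)$, as required.

In both cases, the final vector adds $x_0$ and the extra coordinates. The stationary initial vector is the expected sum of the state vectors visited during one block, divided by the mean block length. Before this division, its first nine coordinates are

$$\sum_{t\ge1}2^{1-t}\varphi(\emptyset)\bar G^{\,t}=\varphi(\emptyset)\,\bar G\,(I-\bar G/2)^{-1},\qquad\bar G=\frac1{|\Gamma|}\sum_\gamma G_\gamma.$$

This vector is rational, and so is $\bar g=\Pr(\zeta=1)$, which is half its product with $\tau$. The expected numbers of visits to $F$, $F_0$ and $F_1$ are $1$, $2-\bar g$ and $2\bar g$. Thus both representations are rational and computable.

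**Statement 1.** Extend each process to negative times. Every $x_h(z)$ is an average of conditional probabilities given infinite pasts that end in $h$. It therefore suffices to bound and compare those.

In $P_1$, a marker is followed by a uniform letter. If the past ends in a maximal run $w$ of letters, each letter has probability $1/(2|\Gamma|)$, and the two markers have probabilities $g(w)/2$ and $(1-g(w))/2$. For two pasts with the same last $l\ge1$ symbols, the final runs of letters are equal or share their last $l$ letters. Lemma 4(b) gives $\epsilon_l\le2^{1-l}$.

**Statement 2.** In $P_2$, a letter is followed by $\#$ with probability $1/2$. If the current block so far is $w\,\#^{1+n}$, the probability of another $\#$ is

$$\frac12\Big(1+\frac{g(w)}{2+n\,g(w)}\Big)\in\Big[\frac12,\frac34\Big].\tag{7}$$

In each case the remaining probability is divided equally among the letters. This gives the lower bound.

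Now take two pasts with the same last $l\ge1$ symbols. If they end in a letter, their predictions agree. If both end in more than $l/2$ symbols $\#$, then both values of (7) lie in $[\frac12,\frac12+\frac1l]$. Otherwise their final runs of $\#$ have equal length, and the preceding words $w$ are equal or share at least $l/2$ final letters. Since (7) is $1/4$-Lipschitz in $g(w)$, Lemma 4(b) bounds the difference by $2^{-l/2}$. Hence $\epsilon_l=O(1/l)$.

**Statement 3.** Suppose there is no solution. We check Assumption 2 for $P_1$. After a nonempty history, letters have probability at least $1/(2|\Gamma|)$, and $\#_0$ has probability zero or at least $1/8$.

It remains to consider $\#_1$. By Lemma 4(c), the nonzero values of $g$ are bounded below, because only finitely many words are shorter than $t_0$. This handles every history containing a marker. If a nonempty history $h$ consists only of letters, then the unseen beginning of its block has length at least $t_0$ with conditional probability $2^{-t_0}$. Thus $x_h(\#_1)\ge2^{-t_0-1}\sigma$. The empty history contributes only finitely many values.

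So $P_1$ has finite rank and satisfies both assumptions. Theorem 2 gives a rational realization.

To realize $P_2$, start this HMM from its state distribution given $\#_0$, so that it begins a new block. Whenever it would emit $\#_\zeta$, emit $\#$ and freeze its new state. Then run the two-state chain in (6) from $F_\zeta$, emitting one $\#$ per transition. When that chain stops, resume the HMM in the same time step.

This is a finite HMM that outputs independent blocks of $P_2$. The time averages of the shifted output law converge to the stationary law $P_2$. Hence the Cesàro limit of its hidden-state distributions gives a realization of $P_2$.

**Statement 4.** Suppose a process $P$ has a realization with $N$ states. Then every finite matrix $[P(h_iw_j)]$ has nonnegative rank at most $N$.

Suppose instead that it has a quantum realization of dimension $N$. Then $P(hw)=\operatorname{tr}(\mathcal E_h(\varrho)\,\mathcal E_w^*(I))$, where $\mathcal E_h$ is the composition along $h$ and the star denotes the adjoint. Both factors are Hermitian positive semidefinite. Passing to real matrices shows that the psd rank is at most $2N$.

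For nonempty $w\in\Gamma^*$, we have

$$P_1(\#_0\,w\,\#_1)=P_1(\#_0)\,(2|\Gamma|)^{-|w|}\,g(w),\tag{8}$$

$$P_2(\#\,w\,\#^{1+n})=\eta\,(2|\Gamma|)^{-|w|}\,2^{-n}\big(1+n\,g(w)/2\big),\tag{9}$$

where $\eta>0$ is the stationary probability that a block ends at a given time.

Take $w=u_iv_j$ as in Lemma 4(d). By (8), the matrix $[g(u_iv_j)]$ is a positive multiple of a Hankel submatrix of $P_1$. Letting $n\to\infty$ in (9) shows that it is also a limit of positive multiples of Hankel submatrices of $P_2$. By closedness, a realization of either kind, for either process, would bound the nonnegative rank or the psd rank of all these matrices. If the instance has a solution, this contradicts Lemma 4(d). ∎

### A.7 Proof of Corollary 1

A realization gives a quantum realization through the maps

$$\mathcal E_z(\varrho)=\sum_{s,s'}E_z(s,s')\,\varrho_{ss}\,|s'\rangle\langle s'|.$$

By Theorem 3, each kind of realization therefore exists exactly when the instance has no solution. Both problems are undecidable.

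Two linear representations of dimensions $d$ and $N$ agree on all words if they agree on words of length less than $d+N$. So the existence of a realization with $N$ states is a first-order sentence over the reals, and it is decidable by Tarski's theorem. A computable bound on $N$ would then decide realizability. ∎

### A.8 Proof of Corollary 2

Let $Q$ be a common denominator of the entries of the matrices $G_\gamma$, and put $f(w)=2Q^{|w|}g(w)$. The data $\varphi(\emptyset)$, $QG_\gamma$ and $2\tau$ form an integer representation of $f$, and $f\ge0$.

If the instance has a solution, then by Lemma 4(d) the Hankel submatrices of $f$ have unbounded nonnegative rank. Hence $f$ is not $\mathbb N$-rational.

If it has no solution, then $P_1$ has a rational realization. Equation (8) also holds for the empty word, since both sides vanish. It follows that $f$ is $\mathbb Q_+$-rational. By a theorem of Fliess (1975; see Berstel and Reutenauer, 2011, Chapter 7), every $\mathbb Q_+$-rational series with values in $\mathbb N$ is $\mathbb N$-rational.

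So $f$ is $\mathbb N$-rational exactly when the instance has no solution. ∎

## Appendix B: A Counterexample at the Critical Rate

The following variant of the Fox–Rubin example shows directly, on a binary alphabet, that $O(1/l)$ does not suffice in Theorem 2. Fix $\vartheta$ with $\vartheta/\pi$ irrational. Consider the stationary renewal process in which a 1 is followed by at least $n$ zeros with probability

$$H(n)=2^{-n}\,\frac{n+9+\cos n\vartheta}{10}.$$

The shifts of $H$ span a space of dimension four, so the process has finite rank. After a 1 and $n$ zeros, the probability of another zero is $H(n+1)/H(n)$, and

$$\left|\frac{H(n+1)}{H(n)}-\frac12\right|\le\frac{3}{2(n+8)}.$$

Hence all conditional probabilities are at least $5/16$, and $\epsilon_l=O(1/l)$.

Suppose the process had a realization. Then $H(n)=\nu'E_0^n\mathbf 1$ for a nonnegative vector $\nu'$. Delete the states that cannot be reached from the support of $\nu'$ through $E_0$. The remaining matrix has spectral radius $\lim_nH(n)^{1/n}=1/2$, and the formula for $H$ forces $e^{i\vartheta}/2$ to be one of its eigenvalues.

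By the Perron–Frobenius theorem, every eigenvalue of maximal modulus of a nonnegative matrix is its spectral radius times a root of unity. This contradicts the choice of $\vartheta$.
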